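# Blind Online Classification: Hiding the Examples Cubes the Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner sees the loss of its own decision and nothing else. Liu et al. [1] run the Online Newton Step with an estimated gradient in this setting, and test it as a classifier that is told its logistic loss but never sees a feature vector or a label. We ask how many mistakes such a classifier must make on $d$-dimensional data that are separable with margin $\gamma$. For small $\gamma$ and visible examples, the answer is $\Theta(d\log(1/\gamma))$. With hidden examples, direct use of the best bandit regret bounds gives $\tilde O(d^{3/2}\sqrt T/\gamma)$ mistakes in $T$ rounds. We prove that for $d\ge5$ and $\gamma\le d^{-C}$ the minimax number of mistakes is
$$\Theta\big(\min\{T,\ d^3\log^3(1/\gamma)\}\big).$$
The upper bound holds against an adaptive adversary, and the lower bound holds for i.i.d. data. We also give a Newton-type algorithm that uses $O(d^2)$ operations per round and attains this rate up to factors of $\log T$ and $\log\log(1/\gamma)$.

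## 1 Introduction

Online linear classifiers process a stream one example at a time, and their classical measure of quality is the number of mistakes. On data with margin $\gamma$, the Perceptron makes at most $1/\gamma^2$ mistakes. Cutting-plane methods make $O(d\log(1/\gamma))$, which is optimal for small margins [4]. Both kinds of method read the example on which they erred.

Bandit methods do not read the examples. The algorithm of Flaxman et al. [2] estimates a gradient from one loss value. The ONSEG algorithm of Liu et al. [1] feeds this estimate to the Online Newton Step [3]. In the classification experiment of [1], the learner submits a weight vector, receives one logistic loss value, and is judged by its error rate. We call this problem *blind classification*.

Regret bounds say little about it. The best known rate in bandit convex optimization is $\tilde O(d^{3/2}\sqrt T)$ [5, 6]. Applied to the hinge loss, it gives $\tilde O(d^{3/2}\sqrt T/\gamma)$ mistakes. This grows with the horizon and is trivial until $T$ exceeds $d^3/\gamma^2$.

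We therefore ask whether a blind classifier can have a finite mistake bound that is polylogarithmic in $1/\gamma$, and what exactly blindness costs. It can, and the optimal bound is the **cube** of the bound with visible examples, up to absolute constants. Theorem 1 gives an efficient and nearly optimal algorithm. Theorem 2 gives the sharp upper bound, and Theorem 3 the matching lower bound. To our knowledge these are the first bounds of this kind for the problem.

Section 2 sets up the problem. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 discusses earlier work and the ideas we take from it, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and Symbols

Table 1 lists the global symbols. All others are local to the theorem in which they appear. Logarithms are natural, and $c,C$ denote positive absolute constants. We assume $d\ge2$ and $0<\gamma\le1/2$.

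**Table 1.** Main symbols.

| Notation | Definition |
|---|---|
| $\mathbb B$, $\mathbb S$ | Euclidean unit ball and sphere in $\mathbb R^d$ |
| $a_t$ | feature vector of round $t$ times its $\pm1$ label |
| $x_t$ | the learner's weight vector |
| $w^\star$, $\gamma$ | unit separator and its margin |
| $M_T$ | number of mistakes in $T$ rounds |
| $s_+$ | $\max\{s,0\}$ |

### 2.2 Blind Classification

The learner knows $d$, $\gamma$ and $T$. An adversary fixes $w^\star\in\mathbb S$. In round $t$ it picks $a_t\in\mathbb B$ with $\langle a_t,w^\star\rangle\ge\gamma$, and this choice may depend on $x_1,\dots,x_{t-1}$. The learner picks $x_t\in\mathbb R^d$, possibly at random, and observes only
$$f_t(x_t)=\log\big(1+e^{-\langle a_t,x_t\rangle}\big).$$
The round is a mistake if $\langle a_t,x_t\rangle\le0$.

Observing this loss is equivalent to observing $\langle a_t,x_t\rangle$, so we treat that number as the feedback. The hinge loss of a unit vector reveals the same number, so our results also hold for hinge feedback.

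Randomization is necessary. Give a deterministic learner the feedback $0$ for $T<\gamma^{1-d}$ rounds. The points within distance $\gamma$ of a line through the origin occupy at most a fraction $\gamma^{d-1}$ of $\mathbb S$. Hence some $w^\star$ is $\gamma$-far from every line $\mathbb Rx_t$. Taking $a_t$ to be the normalized projection of $w^\star$ onto $x_t^\perp$ makes every round a mistake.

## 3 The Proposed Blind Online Newton Step Algorithm

The hinge loss of a mistake can vary by a factor of order $1/\gamma$, which makes one-point estimates very noisy. We compress this range by taking a small power:
$$h_t(x)=e^{-1}\big(1-2\langle a_t,x\rangle/\gamma\big)_+^{\,p}.$$
The learner can compute $h_t(x_t)$, and a mistake implies $h_t(x_t)\ge1/e$. The function $h_t$ is not convex. However, its gradient is locally integrable, and whenever $\langle a_t,w\rangle\ge\gamma/2$,
$$\langle\nabla h_t(x),x-w\rangle\ge p\,h_t(x)\quad\text{for almost every }x.\tag{1}$$

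Let $c_0$ be a small absolute constant, and let $C_0$ be a large one chosen after $c_0$. Set
$$\Lambda=C_0\log\frac d\gamma,\qquad p=\frac1\Lambda,\qquad D=10(d+\log\Lambda),\qquad \tau=\min\{d,\,2\log(2T)\},$$
$$r=\frac14\sqrt{\frac d{D\tau}},\qquad \eta=\frac{c_0pr^2}{dD},\qquad \lambda=\eta p,\qquad N=\Big\lceil\frac{8d\Lambda}\lambda\Big\rceil,\qquad\alpha=1+\frac p{2d}.$$
For $\xi\in r\mathbb B$, write $v=\xi/\|\xi\|$, $\psi=1-(\|\xi\|/r)^d$ and $\omega=d(1-\psi)$. Define the quadratic polynomial $S(\xi,z)=S_0+\alpha S_1$ in $z\in\mathbb R^d$ by
$$S_0=-\frac{\omega\langle v,z\rangle}{\|\xi\|}+\omega-(d+p)\psi,$$
$$S_1=-\omega\langle v,z\rangle^2+\psi\|z\|^2+\big(\omega-(d+p+1)\psi\big)\langle\xi,z\rangle.$$
As in ONSEG, the update below has a one-point gradient term and a rank-one matrix term. The other terms of $S$ correct their bias.

> **Algorithm 1: Blind Online Newton Step (BONS)**
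>
> Maintain a quadratic $Q(w)=\nu+\frac12\|B^{-1}(w-\mu)\|^2$, with Hessian $A=(BB^\top)^{-1}$. An epoch starts with $Q(w)=\frac12\|w\|^2$ and $n=0$. In each round:
>
> 1. Draw $\xi$ uniformly from $r\mathbb B$ and play $x_t=\mu+B\xi$.
> 2. With probability $\min\{1,h_t(x_t)\}$, perform an *update*:
>    - Increase $n$ by one, and let $i\in\{1,\dots,d\}$ be congruent to $n$ modulo $d$.
>    - Replace $Q(w)$ by $Q(w)-\eta S\big(\xi,B^{-1}(w-\mu)\big)-\frac\lambda4+\frac\lambda{16}w_i^2$.
>    - If now $\min Q<-D$, multiply $Q$ by $D/|\min Q|$.
> 3. If $n=N$, start a new epoch.

An update changes $A$ by scalar multiplications and two rank-one terms. For a unit vector $v$ we have $(I+svv^\top)^{-1/2}=I+((1+s)^{-1/2}-1)vv^\top$. So $B$, $\mu$ and $\nu$ can be maintained in $O(d^2)$ real arithmetic operations per round.

**Theorem 1.** *Let $L=\log(d/\gamma)$. Against every adversary, BONS satisfies*
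$$\mathbb EM_T\le2eN=O\big(d\,(d+\log L)^2\,L^3\min\{d,\log(2T)\}\big).$$

**Proof.** The constants hidden in this proof do not depend on $c_0$ or $C_0$. We have $1/\lambda=16D^2\tau\Lambda^2/c_0$ and $e^{-D}=e^{-10d}\Lambda^{-10}$. Hence, for large $C_0$,
$$1+\tfrac2\gamma\big(2+12\sqrt{D/\lambda}\big)\le e^\Lambda,\qquad 2e^3d(e+N)e^{-D}\le\tfrac12,\qquad D+d\log\tfrac{4\sqrt D}\gamma<d\Lambda.\tag{2}$$

*Step 1: the Hessian stays positive.* As a polynomial in $z$, $S$ has constant term $O(d)$ and a linear coefficient of norm $O(d/r)$. Its quadratic part $\alpha(\psi I-\omega vv^\top)$ is at most $2I$ and has Frobenius norm $O(d)$.

Subtracting $\eta S$ therefore leaves a Hessian of at least $(1-4\eta)A$. Before rescaling, an update lowers $\nu$ by at most $O(\eta d+\eta^2d^2/r^2)=O(\eta d)$. Since $\nu\ge-D$ before the update, the rescaling factor is at least $1-O(\eta)$. Thus the new Hessian is at least
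$$(1-O(\eta))\big(A+\tfrac\lambda8e_ie_i^\top\big).$$
The index $i$ cycles and $(1-O(\eta))^d\ge1/2$. So $A\succeq\frac\lambda{16}I$ at all times.

*Step 2: every update makes progress.* Let
$$\Phi=\nu+\tfrac12\log\det A=-\log\Big((2\pi)^{-d/2}\int e^{-Q}\Big).$$
Fix $\xi$ and let $z\sim\mathcal N(0,I)$. Then
$$\mathbb E_zS=(\alpha-1)(d\psi-\omega)-p\psi=-p/2.$$
By the coefficient bounds of Step 1, the moment generating function of this Gaussian quadratic satisfies
$$\log\mathbb E_ze^{\eta S}\le-\lambda/2+O(\eta^2d^2/r^2)\le-3\lambda/8.$$
Before rescaling, $\Phi$ thus increases by at least $3\lambda/8-\lambda/4=\lambda/8$. Rescaling by a factor $s<1$ adds $D(1/s-1)-\frac d2\log(1/s)\ge0$. After $N$ updates we therefore have $\Phi\ge d\Lambda$.

*Step 3: separators are not penalized on average.* Suppose that $\langle a_t,w\rangle\ge\gamma/2$, that $z=B^{-1}(w-\mu)$ satisfies $\|z\|^2\le4D$, and that $h(\xi):=h_t(\mu+B\xi)$ is at most one on $r\mathbb B$. We claim that
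$$\mathbb E_\xi\big[h\,(e^{-\eta S}-1-\lambda/8)\big]\le3/T.\tag{3}$$

Put $\mathcal DK=\operatorname{div}_\xi((z-\xi)K)-pK$. If $K\ge0$ is Lipschitz and vanishes on $r\mathbb S$, integration by parts and (1) give
$$\mathbb E_\xi[h\,\mathcal DK]=\mathbb E_\xi\big[K(\langle\nabla h,\xi-z\rangle-ph)\big]\ge0.\tag{4}$$
Since $\nabla\psi=-\omega v/\|\xi\|$, we have $S_0=\mathcal D\psi$ and $S_1=\mathcal D(\psi\langle\xi,z\rangle)$. Both are $O(d\sqrt D/r+dD)$, so $\eta(|S_0|+2|S_1|)\le1$.

Let $\mathcal G$ be the event $|\langle\xi,z\rangle|\le1/2$. It always holds if $\tau=d$. Otherwise, by the spherical cap bound, it fails with probability at most $2e^{-\tau/2}=1/T$. On $\mathcal G$,
$$S_1=-\omega\langle v,z\rangle^2+O(D),\qquad |S|=O\big(\omega|\langle v,z\rangle|/\|\xi\|+D\big).$$
Both $\omega/\|\xi\|^2$ and $D$ are at most $d/r^2$. Hence on $\mathcal G$, for absolute constants $C_1,C_2$,
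$$S^2\le C_1\frac d{r^2}(C_2D-S_1).$$
Let $\beta=\alpha+C_1\eta d/r^2\le2$ and $K=\psi\,(1+\beta\langle\xi,z\rangle)_+$. Almost everywhere on $\mathcal G$,
$$e^{-\eta S}-1\le-\eta S+\eta^2S^2\le-\eta(S_0+\beta S_1)+C_1C_2c_0\lambda\le-\eta\mathcal DK+\lambda/8.$$
Off $\mathcal G$ we have $e^{-\eta S}-1\le-\eta\mathcal DK+3$. Now (4) gives (3).

*Step 4: few epochs are completed.* Call a state *safe* if $Q\le D$ at the $2d$ test points $w^\star\pm\frac\gamma2e_j$. The initial state is safe.

In a safe state, each test point has $\|z\|^2=2(Q(w)-\nu)\le4D$. Step 1 then gives $\|x_t\|\le2+12\sqrt{D/\lambda}$, so $h\le1$ by (2). Hence (3) applies.

At a test point $w_i^2\le2$, so an update adds at most $-\eta S-\lambda/8$ to $Q(w)$ before rescaling. Rescaling increases $e^{Q(w)}$ by at most one. Conditionally on the past and on $a_t$, the next state $Q^+$ therefore satisfies
$$\mathbb Ee^{Q^+(w)}\le(1+3/T)\,e^{Q(w)}+\mathbb P(\text{update}).$$
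Stop at the first unsafe state, the $N$th update of the epoch, or round $T$, whichever comes first. At that time $\mathbb Ee^{Q(w)}\le e^3(e+N)$. By Markov's inequality, a union bound and (2), the epoch becomes unsafe with probability at most $1/2$.

In a safe state $\nu\le D$, and comparing opposite test points gives $\gamma\sqrt{A_{jj}}\le4\sqrt D$. Hadamard's inequality and (2) then give $\Phi<d\Lambda$. By Step 2, an epoch can only be completed if it becomes unsafe.

The expected number of epochs is thus at most two, and the expected number of updates is at most $2N$. Each mistake causes an update with probability at least $1/e$, which proves the theorem. ∎

If computation is unrestricted, all the extra factors can be removed.

**Theorem 2.** *For every $d$, $\gamma$ and $T$, some learner satisfies $\mathbb EM_T\le Cd^3\log^3(1/\gamma)$ against every adversary.*

**Proof.** Let $p=1/\log(8/\gamma)$ and $\epsilon=p/(200d)$. For $a\in\mathbb B$, define
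$$h_a(x)=\frac4\gamma\int_{\gamma/4}^{\gamma/2}\Big(\frac{s\|x\|-\langle a,x\rangle}2\Big)_+^p\,ds.$$
This function is positively homogeneous of degree $p$ and is $C^1$ away from the origin. On $\mathbb S$ it is at most one, and it is at least $1/e$ at a mistake. By the triangle inequality, it is nonincreasing along every unit direction $v$ with $\langle a,v\rangle\ge\gamma/2$.

Let $W$ be a $\gamma/4$-net of $\mathbb S$ with $|W|\le(1+8/\gamma)^d$. Some $w\in W$ satisfies $\langle a_t,w\rangle\ge3\gamma/4$ for all $t$.

> **Claim.** Let $(w,a)\in W\times\mathbb B$ be a finitely supported random pair with $\langle a,w\rangle\ge3\gamma/4$. Put $F_w=\mathbb E[h_a\mid w]$ and $F=\mathbb Eh_a$. Then some $x\in\mathbb S$ satisfies
> $$\mathbb E\big(\sqrt{F_w(x)}-\sqrt{F(x)}\big)^2\ge\epsilon^2F(x).\tag{5}$$

*Step 1: the claim implies the theorem.* The functions $h_a$ are uniformly equicontinuous on $\mathbb S$. So one finite set $\mathcal X\subset\mathbb S$ contains, for every pair as above, a point satisfying (5) up to an additive error $\epsilon^2/T$.

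Let the learner play in $\mathcal X$ and retain only a random bit $b_t$ with mean $h_{a_t}(x_t)$. Then $\mathbb EM_T\le e\,\mathbb E\sum_tb_t$. We take $\mathbb E\sum_tb_t$ as the payoff of a game.

The learner's pure strategies are the finitely many maps from bit histories to $\mathcal X$. A pure strategy of the adversary is a point $w\in W$ together with a rule for choosing examples with $\langle a_t,w\rangle\ge3\gamma/4$. By the minimax theorem, it suffices to respond to a known, finitely supported mixture of these strategies.

In round $t$, apply the claim to the law of $(w,a_t)$ given $b_1,\dots,b_{t-1}$, and play the resulting point of $\mathcal X$. Relative entropy is at least the squared Hellinger distance $\sum_j(\sqrt{P_j}-\sqrt{P'_j})^2$. The conditional mutual information therefore satisfies
$$I(w;b_t\mid b_1,\dots,b_{t-1})\ge\epsilon^2(\mathbb Eb_t-1/T).$$
Summing gives $\mathbb E\sum_tb_t\le1+\epsilon^{-2}\log|W|=O(d^3\log^3(1/\gamma))$.

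*Step 2: normalization.* Suppose the claim is false. By homogeneity, every $x\ne0$ then has $F(x)>0$ and
$$\mathbb E\big(\sqrt{F_w(x)/F(x)}-1\big)^2<\epsilon^2.\tag{6}$$

Given $w$, draw $v_0$ uniformly from the points of $\mathbb S$ within distance $\gamma/4$ of $w$. The function $F_w$ is nonincreasing along $v_0$.

Since $v_0$ has a bounded density, $\mathbb E\log\|Mv_0\|-\log\|M\|$ is bounded below over invertible matrices $M$. Hence $\mathbb E\log\|Mv_0\|$ has a minimizer subject to $\det M=1$. The first-order condition says that $v=Mv_0/\|Mv_0\|$ satisfies
$$d\,\mathbb Evv^\top=I.$$
Replace $F_w$ and $F$ by their compositions with $M^{-1}$. Homogeneity and (6) are preserved, and $F_w$ is now nonincreasing along $v$. We write $\mathbb E_v$ for expectation over $(w,v)$.

Let $\theta\sim\mathcal N(0,I)$ be independent of $(w,v)$, and let $\kappa(s)=3+\arctan s$. Note that $|\kappa''|\le\kappa'\le1$. Below, $\kappa$ and its derivatives are evaluated at $\langle\theta,v\rangle$. Define
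$$X(\theta)=d\,\mathbb E_v[\kappa v],\qquad H=\nabla X=d\,\mathbb E_v[\kappa'vv^\top]\succeq(1+\|\theta\|^2)^{-1}I.$$
The map $X$ is bounded and injective, so $X\neq0$ almost surely.

For $s_0>0$, let $\chi(s)$ be the sine of $\log(s/s_0)$, where the logarithm is first clipped to $[-\pi/2,\pi/2]$. Put $g=\chi\circ F$ and $g_w=\chi\circ F_w$. These functions are $C^1$ on all of $\mathbb R^d$. By continuity, we can choose $s_0$ so that $\Gamma=g\circ X$ has mean zero.

For every $x$,
$$\langle x,\nabla g\rangle=p\sqrt{1-g^2},\qquad\langle v,\nabla g_w\rangle\le0,\qquad\mathbb E_v(g-g_w)^2\le16\epsilon^2.\tag{7}$$
The first relation is Euler's identity. The last follows from (6), because $|\chi(us)-\chi(s)|\le\min\{2,|\log u|\}\le4|\sqrt u-1|$.

*Step 3: integration by parts.* For a vector field $V(\theta)$, let $\delta V=\langle\theta,V\rangle-\operatorname{div}V$. We use the standard Gaussian identities [18, Section 1.3]
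$$\mathbb E\langle\nabla\phi,V\rangle=\mathbb E[\phi\,\delta V],\qquad\mathbb E(\delta V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).\tag{8}$$

Let $P_s$ be the Ornstein–Uhlenbeck semigroup and let $U=\int_0^\infty\nabla P_s\Gamma\,ds$. Then $\delta U=\Gamma$. Since $\nabla U$ is symmetric, (8) gives $\mathbb E\|\nabla U\|_F^2\le1$. Since $|\Gamma|\le1$, Mehler's formula gives $\|\nabla P_s\Gamma\|\le\sqrt{2/\pi}\,(e^{2s}-1)^{-1/2}$, and so $\|U\|\le\sqrt{\pi/2}$.

It follows that the weight $k=\kappa+p\kappa'\langle v,U\rangle$ lies in $[0,6]$. It also satisfies $d\,\mathbb E_v[kv]=X+pHU$. As $\nabla\Gamma=H\nabla g(X)$, equations (7) and (8) yield
$$d\,\mathbb E\big[k\langle v,\nabla g(X)\rangle\big]=p\,\mathbb E\sqrt{1-\Gamma^2}+p\,\mathbb E\Gamma^2\ge p.$$
The same expectation with $g_w$ in place of $g$ is nonpositive. We subtract the two, integrate by parts in $\theta$, and apply Cauchy–Schwarz over $(w,v)$:
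$$\frac pd\le\mathbb E\big[(g-g_w)(X)\,\delta(kH^{-1}v)\big]\le4\epsilon\,\mathbb E_\theta\sqrt{\mathbb E_v\big(\delta(kH^{-1}v)\big)^2}.\tag{9}$$

*Step 4: the last expectation is at most 45.* Jensen's inequality in an eigenbasis of $H$ gives $\operatorname{tr}H^{-j}\le d\,\mathbb E_v(\kappa')^{-j}$. Since $1/\kappa'=1+\langle\theta,v\rangle^2$, we get
$$\mathbb E\operatorname{tr}H^{-2}\le6d,\qquad\mathbb E\operatorname{tr}H^{-3}\le28d.$$

Let $y$ be the vector with entries $y_i=\delta(H^{-1}e_i)$. The Jacobian of $H^{-1}e_i$ is $-H^{-1}T_i$, where $T_i=d\,\mathbb E_v[\kappa''\langle v,H^{-1}e_i\rangle vv^\top]$. Put $Z_i=H^{-1/2}T_iH^{-1/2}$ and $\tilde v=H^{-1/2}v$. Since $d\,\mathbb E_v[\kappa'\tilde v\tilde v^\top]=I$, Cauchy–Schwarz gives
$$\|Z_i\|_F^2=d\,\mathbb E_v\big[\kappa''\langle v,H^{-1}e_i\rangle\,\tilde v^\top Z_i\tilde v\big]\le\Big(d\,\mathbb E_v\big[\langle v,H^{-1}e_i\rangle^2\|\tilde v\|^2\big]\Big)^{1/2}\|Z_i\|_F.$$
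Consequently,
$$\sum_i\|Z_i\|_F^2\le d\,\mathbb E_v\big[(v^\top H^{-2}v)(v^\top H^{-1}v)\big]\le d\,\mathbb E_v[v^\top H^{-3}v]=\operatorname{tr}H^{-3}.$$
Since $\operatorname{tr}((H^{-1}T_i)^2)=\|Z_i\|_F^2$, equation (8) gives $\mathbb E\|y\|^2\le34d$.

By the product rule,
$$\delta(kH^{-1}v)=k\langle v,y\rangle-\big(\kappa'+p\kappa''\langle v,U\rangle\big)\,v^\top H^{-1}v-p\kappa'\,v^\top(\nabla U)H^{-1}v.$$
For fixed $\theta$, the $L^2$ norm of this expression over $v$ is at most
$$d^{-1/2}\big(6\|y\|+3\|H^{-1}\|_F+\|\nabla U\|_F\|H^{-1}\|_F\big).$$
Its mean over $\theta$ is at most $6\sqrt{34}+4\sqrt6<45$. Then (9) gives $p/d\le180\epsilon=0.9\,p/d$. This contradiction proves the claim. ∎

## 4 Worst-Case Evaluation

We now show that Theorem 2 cannot be improved, even when the examples come from a fixed distribution.

The hard examples have a large component governed by a hidden matrix $G$. It masks a small component that is also needed to locate $w^\star$. Intuitively, removing the mask requires about $d^2\log(1/\gamma)$ bits of information about $G$. A random rescaling of the examples limits each round to about $1/(d\log^2(1/\gamma))$ bits.

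**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $d\ge5$ and $\gamma\le d^{-C}$, then for every learner there is a distribution on $\mathbb B$ with margin $\gamma$ whose i.i.d. samples force*
$$\mathbb EM_T\ge\tfrac25\min\{T,\ c\,d^3\log^3(1/\gamma)\}.$$

**Proof.** For a small absolute constant $c_1$, set
$$\ell=\tfrac17\log(1/\gamma),\qquad\varepsilon=e^{-\ell},\qquad N=\min\{T,\lceil c_1d^3\ell^3\rceil\}.$$
Let $m=\lceil d/2\rceil$ and $n=d-1-m$. Then $m-2\ge d/6$ and $n\ge d/5$.

Draw independent standard Gaussian matrices $G\in\mathbb R^{m\times d}$ and $G'\in\mathbb R^{n\times d}$. Let $w^\star$ be a unit vector in their common kernel. Given these, the examples are independent copies of
$$a=e^{\zeta-2\ell}\big(G^\top\xi+\varepsilon^3G'^\top\xi'+\varepsilon^4w^\star\big).$$
Here $\xi,\xi',\zeta$ are independent, $\xi$ and $\xi'$ are standard Gaussian, and $\zeta$ has density
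$$\varphi(s)=\ell^{-1}\cos^2\big(\pi s/(2\ell)\big),\qquad |s|\le\ell.$$
The Fisher information of $\varphi$ is $\iota=\pi^2/\ell^2$.

We always have $\langle a,w^\star\rangle\ge\varepsilon^7=\gamma$, and $\mathbb E\|a\|^2\le d^2\varepsilon^2$. To obtain a distribution on $\mathbb B$, replace $a$ by $w^\star$ when $\|a\|>1$. This affects the first $N$ rounds with probability at most $Nd^2\varepsilon^2$, which we account for at the end.

Condition on the learner's coins. We may assume $\|x_t\|=1$, because scaling $x_t$ only scales the feedback, and $x_t=0$ is an uninformative mistake. Given the matrices, the past and $\zeta_t$, the feedback is $e^{\zeta_t-2\ell}$ times a Gaussian $\mathcal N(\mu_t,s_t^2)$, where
$$|\mu_t|\le\varepsilon^4,\qquad s_t^2=\|Gx_t\|^2+\varepsilon^6\|G'x_t\|^2.$$

*Step 1: an ideal game.* Start with $V_0=\{0\}$ and the Gaussian density $\rho_0$ of $G$. In round $t$, let
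$$q_t=\int\|Gx_t\|^{-2}\rho_{t-1}(G)\,dG.$$
If $q_t>\varepsilon^{-4}$ and $\operatorname{dist}(x_t,V_{t-1})>\varepsilon$, put $V_t=V_{t-1}+\mathbb Rx_t$. Otherwise put $V_t=V_{t-1}$. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and define
$$\sigma_t(G)^2=\|Gx_t\|^2+\varepsilon^6\|G'\Pi_tx_t\|^2+\varepsilon^8,\qquad Y_t=\zeta_t+\log\sigma_t(G).$$
Give the learner the feedback $e^{Y_t-2\ell}Z_t$, with a fresh $Z_t\sim\mathcal N(0,1)$. Finally, update
$$\rho_t(\cdot)\propto\rho_{t-1}(\cdot)\,\varphi\big(Y_t-\log\sigma_t(\cdot)\big).$$

Let $\mathcal F_t$ be generated by $G'$ and $(Y_s,Z_s)_{s\le t}$. Then $x_t,q_t,V_t$ are $\mathcal F_{t-1}$-measurable, and $\rho_t$ is the conditional density of $G$ given $\mathcal F_t$. In this game, each feedback is negative with probability $1/2$. Steps 2 and 3 concern the ideal game.

*Step 2: the subspace stays small.* Define the $d\times d$ Fisher matrix
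$$J_t=4\int(\nabla\sqrt{\rho_t})^\top\nabla\sqrt{\rho_t}\;dG,\qquad J_0=mI.$$
It is finite, because $\sqrt{\rho_t}$ is a Gaussian function times a bounded Lipschitz function.

At the true matrix $G$,
$$\nabla\log\rho_t=\nabla\log\rho_{t-1}-\frac{\varphi'}{\varphi}(\zeta_t)\,\frac{Gx_tx_t^\top}{\sigma_t^2}.$$
The factor $(\varphi'/\varphi)(\zeta_t)$ is independent of $G$ and the past, and has mean zero and variance $\iota$. Hence
$$\mathbb E[J_t\mid\mathcal F_{t-1}]\preceq J_{t-1}+\iota q_tx_tx_t^\top.\tag{10}$$

Hardy's inequality states that, for $m\ge3$ and $\phi\in H^1(\mathbb R^m)$,
$$\int\frac{\phi(y)^2}{\|y\|^2}\,dy\le\frac4{(m-2)^2}\int\|\nabla\phi\|^2\,dy.$$
Given $u$ with $\langle u,x_t\rangle=1$, write $G=G_0+yu^\top$, where $y=Gx_t$ and $G_0x_t=0$. Apply Hardy's inequality to $\sqrt{\rho_{t-1}}$ as a function of $y$, and integrate over $G_0$. This gives
$$(m-2)^2q_t\le u^\top J_{t-1}u.$$

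Let $A_t=I+\iota\sum_{s\le t}q_sx_sx_s^\top$ and $K_t=A_t+J_t$. Taking $u$ proportional to $K_{t-1}^{-1}x_t$ gives
$$q_t\,x_t^\top K_{t-1}^{-1}x_t\le36/d^2.$$
By (10), $\mathbb E[K_t\mid\mathcal F_{t-1}]\preceq K_{t-1}+2\iota q_tx_tx_t^\top$. Concavity of $\log\det$ therefore yields
$$\mathbb E\log\det A_N\le\mathbb E\log\det K_N\le d\log d+72\,\iota N/d^2.$$

Let $k=\dim V_N$, and let $X$ have as columns the $k$ queries that enlarged the subspace. Gram–Schmidt gives $\det(X^\top X)\ge\varepsilon^{2k}$. Hence
$$\det A_N\ge\det(I+\iota\varepsilon^{-4}X^\top X)\ge(\iota\varepsilon^{-2})^k\ge e^{k\ell}.$$
For small $c_1$ and large $C$, we conclude that
$$\mathbb Ek\le\frac{d\log d}\ell+\frac{72\pi^2N}{d^2\ell^3}\le\frac n{50}.$$

*Step 3: $G'$ has no small direction in the subspace.* The ideal game uses $G'$ only through its products with the successive Gram–Schmidt basis vectors of $V_N$. Each basis vector is determined by the earlier products and by variables independent of $G'$. By rotation invariance, each new product is a fresh standard Gaussian vector in $\mathbb R^n$.

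Keep the first $n$ products, padding with independent Gaussian vectors if necessary. They form a standard Gaussian $n\times n$ matrix. Its least singular value is at least $n^{-1/2}$ times the least distance of a column from the span of the others. It is therefore below $\sqrt\varepsilon$ with probability at most $n^{3/2}\sqrt\varepsilon$.

Call round $t$ *regular* if $\|G'v\|\ge\sqrt\varepsilon\|v\|$ for all $v\in V_t$. Step 2 gives $\mathbb P(k>n)\le1/50$. So all $N$ rounds are regular, except with probability at most $1/50+d^{3/2}\sqrt\varepsilon$.

*Step 4: the two games are close.* The real game is the same recursion with $Z_t$ drawn from $\mathcal N(\mu_t/\sigma_t,\,s_t^2/\sigma_t^2)$. The total variation distance of this law from $\mathcal N(0,1)$ is
$$\Delta_t=O\Big(\frac{|\mu_t|+|s_t-\sigma_t|}{\sigma_t}\Big)=O\Big(\frac{\varepsilon^4+\varepsilon^3\|G'\|\operatorname{dist}(x_t,V_t)}{\sigma_t}\Big).$$
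In a regular round of the ideal game, there are two cases.

- If $q_t\le\varepsilon^{-4}$, then $\mathbb E[1/\sigma_t\mid\mathcal F_{t-1}]\le\sqrt{q_t}\le\varepsilon^{-2}$.
- If $q_t>\varepsilon^{-4}$, then $\operatorname{dist}(x_t,V_t)\le\varepsilon$, and regularity gives $\sigma_t\ge\varepsilon^{7/2}/2$.

In both cases, $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=O(\sqrt\varepsilon\,(1+\|G'\|))$.

Couple the games with the same $G,G'$ and $\zeta_t$. Couple the two versions of $Z_t$ maximally until they first differ or a round is irregular. Including the truncation of the examples, the feedback sequences differ with probability at most
$$\tfrac1{50}+d^{3/2}\sqrt\varepsilon+O(Nd\sqrt\varepsilon)+Nd^2\varepsilon^2.$$
Since $\ell\ge(C/7)\log d$, this is at most $1/10$ for large $C$.

Each of the first $N$ real rounds is thus a mistake with probability at least $2/5$. Averaging over the learner's coins and fixing a suitable pair $(G,G')$ completes the proof. ∎

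**Remark.** Normalizing the examples does not help. For $d\ge8$, use the construction in dimension $d-3$ and append $\sqrt{1-\|a\|^2}\,u$, where $u$ is uniform on the unit sphere of $\mathbb R^3$. The examples now have unit norm and the same margin. Every projection of $u$ is uniform on an interval, so replacing the square root by one costs $O(Nd^2\varepsilon^2)$ in total variation. The extra feedback is then independent symmetric noise that the learner could generate itself, and the proof applies.

## 5 Related Work

One-point gradient estimates entered bandit convex optimization through [2], and Liu et al. [1] combined them with the Online Newton Step. Our question comes from their classification experiment. We do not use their regret theorems: with the prescribed smoothing radii, the last term in each of their bounds is at least linear in $T$.

Newton methods that estimate curvature from loss values were developed in [8, 9, 10], and [8] treats bandit logistic regression explicitly. Bakhtiari et al. [5] obtained $\tilde O(d^{3/2}\sqrt T)$ adversarial regret. He and Zhang [6] reached that rate with bounded perturbations, a Stein identity and $O(d^2)$ updates. BONS belongs to this family, and its potential follows the view of Newton steps as Gaussian exponential weights [11]. It differs in using a nonconvex power of the loss, for which (1) is the weak quasi-convexity condition of [23], and in making a fixed amount of progress at every update.

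The first step of Theorem 2 is the minimax and information-ratio method of [12, 13, 14]. The change of coordinates is radial isotropic position [15, 16], and the map $X$ is modeled on the transport map of Barthe [17]. The new ingredient is inequality (5), which bounds the information in a round by a multiple of the loss itself.

The closest precedent for Theorem 3 is the $\Omega(d^{4/3}\sqrt T)$ regret bound of Rajaraman and Han [7]. They use a hidden matrix to mask a second signal, track its posterior Fisher matrix, and derive anti-concentration from a Sobolev inequality. Our proof shares these three ideas. The random scaling and the log-determinant count of unmasked directions produce our rate. The rotation argument in Step 3 is standard in matrix-vector lower bounds [19].

Other limited-feedback models supply different information. Bandit multiclass classification reveals the features [20]. Evolvability of halfspaces uses estimates of average performance and requires a non-negligible margin [21]. Linear programming with unknown constraints reveals the index of a violated constraint [22].

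## 6 Conclusions

For $d\ge5$ and $\gamma\le d^{-C}$, a classifier that sees only its own loss has minimax mistake bound $\Theta(\min\{T,d^3\log^3(1/\gamma)\})$. The rate is the same for i.i.d., oblivious and adaptive data. At long horizons it is the cube of the rate with visible examples, and a Newton step with estimated gradients nearly attains it in $O(d^2)$ operations per round.

The learner of Theorem 2 comes from a minimax argument, and we do not know whether an efficient algorithm attains the sharp rate. We also leave open the exact rate for larger margins and for $2\le d\le4$.
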